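# Lattice and Sandpile Limit Laws for a Stochastic Penalty Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asymptotic distribution of stochastic gradient descent with a growing hinge-type penalty, when one of finitely many linear constraints is sampled per step. The objective is smooth and strongly convex. The active constraints are linearly independent and have positive multipliers, and the gradient noise at the solution is bounded and nondegenerate. The step size is $\eta_k=2/(\mu k)$, and the penalty weight $\gamma_k\to\infty$ grows regularly with index below $1/2$. Smoothed hinges are covered if the smoothing is narrow and the noise has a bounded density.

The error normal to the active constraints has order $\eta_k\gamma_k$. After rescaling, it becomes uniform modulo the lattice generated by the active normals. If these normals have pairwise nonpositive inner products, then for almost every multiplier vector it converges in law to the uniform distribution on a tile of this lattice. For an explicit cone of multipliers, the tile is the recurrent set of an abelian sandpile. With no condition on the inner products, the averaged iterate is feasible with probability tending to one, and its expected optimality gap has exact order $\gamma_K/K$, with a sharp upper constant.

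## 1 Introduction

### 1.1. Problem statement and objective

An almost surely constrained problem asks for a point that minimizes an expected cost and satisfies every constraint that can be drawn. We consider

$$\min_{x\in\mathbb R^n}\ \{f(x):=\mathbb E F_\xi(x)\}\qquad\text{s.t.}\quad \langle a_{I(\xi)},x\rangle-b_{I(\xi)}\le 0\quad\text{a.s.},\tag{P}$$

where $I(\xi)$ takes each value $i\in\{1,\dots,m\}$ with probability $p_i>0$. Miri Lavasani [1], building on Nedić and Tatarenko [2], proposes a sequential penalty method for such problems. Without a regularizer, it reads as follows.

> **Algorithm 1** (Sequential penalty SGD). Fix $x_1\in\mathbb R^n$. For $k=1,2,\dots$:
> 1. Draw an independent copy $\xi_k$ of $\xi$ and put $I_k:=I(\xi_k)$.
> 2. Set $\chi_k:=\phi_k'(\langle a_{I_k},x_k\rangle-b_{I_k})$.
> 3. Set $x_{k+1}:=x_k-\eta_k\big(\nabla F_{\xi_k}(x_k)+\gamma_k\chi_k a_{I_k}\big)$.
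>
> After $K$ steps, return $\bar x_K:=\sum_{k\le K}\eta_k^{-1}x_k\big/\sum_{k\le K}\eta_k^{-1}$.

Here $\phi_k$ is the hinge $t_+$ or a smooth majorant of it. Two features distinguish the method: the slope of $\phi_k$ stays bounded, and the weight $\gamma_k$ tends to infinity. Its existing analyses give upper bounds on the error. We ask instead: **how are the iterates distributed near the constraints?**

The following picture guides the proofs. Measure distances in units of $\eta_k\gamma_k$. A gradient step then has size $1/\gamma_k$, while a penalty step subtracts a whole vector $a_i$. The iterate drifts slowly towards the boundary and is thrown back by one of finitely many fixed vectors. We call such a step a *kick*. One kick may violate other constraints and start an avalanche. Modulo the lattice generated by the active $a_i$, however, kicks are invisible.

### 1.2. Contributions

All results hold under Assumptions 1 and 2 of Section 3, which are summarized in the abstract. Let $a_1,\dots,a_d$ be the active normals at the solution $x^\star$, with Gram matrix $G$ and multipliers $\lambda$. Let $z_k$ be the component of $(x_k-x^\star)/(\eta_k\gamma_k)$ in their span.

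1. **Uniformity modulo a lattice (Theorem 3.6).** For every $G$, the sequence $z_k$ is tight and becomes uniform modulo $\sum_i\mathbb Za_i$. Its class modulo this lattice is asymptotically independent of the Gaussian tangential error. Moreover, $x_k$ is strictly feasible with probability tending to one.

2. **The limit law (Theorem 3.11).** Suppose $G_{ij}\le0$ for $i\neq j$. Suppose also that $G\lambda\ge0$, or that $\lambda_1,\dots,\lambda_d$ are rationally independent. Then $z_k$ converges in law to the uniform distribution on a fundamental domain $T$ of the lattice. This law depends neither on the noise nor on the sampling probabilities. If $G\lambda\ge0$, it does not depend on the objective either. One positive entry $G_{ij}$ can destroy the conclusion (Example 4.3).

3. **The exact rate (Theorem 3.12).** For every $G$, the output $\bar x_K$ is strictly feasible with probability tending to one. If $\gamma_k$ has growth index $\beta$, then
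$$0<\liminf_{K}\frac{K}{\gamma_K}\mathbb E|f(\bar x_K)-f(x^\star)|\le\limsup_{K}\frac{K}{\gamma_K}\mathbb E|f(\bar x_K)-f(x^\star)|\le\frac{2\sum_i\lambda_i\|a_i\|^2}{(1+\beta)\mu}.$$
The upper constant is the limit whenever $G$ has nonnegative entries.

### 1.3. Related literature

For $\gamma_k=\log^e k$, the bounds in [1, 2] are $O(\gamma_K^2/K)$ for the optimality gap and $O(\gamma_K/K)$ for the distance to the feasible set. They do not require a nondegenerate solution. Under that additional hypothesis, we replace the first bound by the exact order and show that the second quantity is zero with probability tending to one. Li, Grigas and Atamtürk [3] prove complexity bounds for the softplus penalty.

The restriction to finitely many constraints reflects a real limitation. For the constraint $x\le\xi$ with $\xi$ uniform on $[0,1]$, the expected hinge equals $x^2/2$ on $[0,1]$, so the linear error bound in [1, Lemma 3.3] fails. We use no result of [1] in the proofs.

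Duchi and Ruan [4] and Davis, Drusvyatskiy and Jiang [5] prove central limit theorems for constrained stochastic approximation. Their limits are supported on the tangent space of the active constraints. The normal error vanishes at that scale, yet for Algorithm 1 it determines feasibility and the leading term of the gap. Our tangential limit is the classical one [6]. We know of no earlier limit law for the normal error of this method.

The limiting dynamics have several precedents.

- Drifting and bouncing off linear constraints describes spiking neural networks [7, 8]. The energy identity (3.1) is familiar there.
- When $G$ has nonpositive off-diagonal entries and $G\lambda\ge0$, the dynamics are Gabrielov's abelian avalanche model [9], a continuous version of the abelian sandpile [10]. Its recurrent set is known to be a fundamental domain; see [11] for the discrete theory of M-matrices. Our comparison argument is a form of the least action principle [12].
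- Positive multipliers do not imply $G\lambda\ge0$, so in our problem some sites may be loaded at a negative rate. We handle this through least schedules and a Lipschitz Lyapunov function.
- Torus factors and invariant tiles occur in error diffusion [13, 14]. Volk [15] plays the density of a torus orbit against a thin boundary, and the proof of Theorem 3.11 uses a related idea. He records that the tile property is open for general piecewise translations of that kind. We do not settle that problem.

### 1.4. Notation

We write $\mathbb E_k$ for conditional expectation given $\xi_1,\dots,\xi_{k-1}$, and $\Rightarrow$ for convergence in law. The letter $C$ denotes a constant independent of $k$ that may change from line to line. Inequalities between coordinate vectors are componentwise. A point is *strictly feasible* if all $m$ constraints hold strictly.

## 2 Theory Background

### 2.1. Penalty functions

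Let $\phi$ be convex with $t_+\le\phi(t)\le t_++\alpha$. Assume that it is differentiable, or that it is the hinge with $\phi'(0):=0$. Then $0\le\phi'\le1$ and

$$\phi'(t)(t-t')\ge t_+-\alpha\ \ (t'\le0),\qquad \phi'(t)\le\frac{\alpha}{|t|}\ \ (t<0),\qquad\int_{\mathbb R}|\phi'(t)-1_{\{t>0\}}|\,dt\le2\alpha.\tag{2.1}$$

The first inequality follows from convexity, and the second is its case $t'=0$. The third holds because $\phi(t)-t_+$ is monotone on each half-line and takes values in $[0,\alpha]$. The softplus penalty has this form. So does the Huber penalty of [1, 2], once the rows are normalized.

### 2.2. Lattices and Gram matrices

Let $a_1,\dots,a_d$ be linearly independent, with span $\mathcal N$ and Gram matrix $G$. Define

$$\Lambda:=\sum_i\mathbb Za_i,\qquad\Lambda_+:=\sum_i\mathbb N_0a_i,\qquad y(z):=(\langle a_i,z\rangle)_{i\le d},\qquad\mathcal C:=\{z\in\mathcal N: y(z)\le0\}.$$

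If $z=\sum_iu_ia_i$, then $y(z)=Gu$. We order $\mathcal N$ by the coordinates $u$.

A random vector in $\mathcal N$ is *uniform modulo $\Lambda$* if its image in $\mathcal N/\Lambda$ has the Haar distribution. Such a vector has a density bounded by $(\det G)^{-1/2}$, as one sees by cutting $\mathcal N$ into fundamental parallelepipeds.

We use two classical facts. If the positive definite matrix $G$ has nonpositive off-diagonal entries, then $G^{-1}$ has nonnegative entries [16, Chapter 6]. If $\lambda_1,\dots,\lambda_d$ are rationally independent, every half-line with direction $\sum_i\lambda_ia_i$ is dense in $\mathcal N/\Lambda$ (Kronecker's theorem).

## 3 Limit Laws for the Sequential SGD Method

The following two assumptions are in force throughout this section.

**Assumption 1.** Problem (P) is feasible and satisfies the following.

1. Almost surely, $F_\xi$ has an $L$-Lipschitz gradient. The function $f$ is $\mu$-strongly convex, satisfies $\nabla f=\mathbb E\nabla F_\xi$, and is twice differentiable at the solution $x^\star$.
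2. The constraints active at $x^\star$ are $1,\dots,d$, with $d\ge1$. Their normals are linearly independent, and $v:=-\nabla f(x^\star)=\sum_{i\le d}\lambda_ia_i$ with all $\lambda_i>0$.
3. The vector $\nabla F_\xi(x^\star)$ is almost surely bounded. Its covariance $\Sigma$ is positive definite on $\mathcal N$.

**Assumption 2.** The parameters satisfy the following.

1. The step size is $\eta_k=2/(\mu k)$.
2. The weights $\gamma_k>0$ are nondecreasing and unbounded, and $k(\gamma_{k+1}/\gamma_k-1)\to\beta\in[0,\frac12)$.
3. Either $\phi_k(t)=t_+$ and $\alpha_k:=0$ for all $k$, or both of the following hold.
   - Each $\phi_k$ is convex and differentiable, with $t_+\le\phi_k(t)\le t_++\alpha_k$ and $\alpha_k=o(\eta_k/\gamma_k^2)$.
   - Conditionally on $I(\xi)$, the variable $\langle a_i,\nabla F_\xi(x)\rangle$ has a density that is bounded uniformly over $i\le d$ and $x$ near $x^\star$.

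Both $\gamma_k=\log^e(k+1)$ with $e>0$ and $\gamma_k=k^\beta$ with $0<\beta<\frac12$ are admissible, as is $\alpha_k=k^{-2}$. Item 2 implies

$$\gamma_k=k^{\beta+o(1)},\qquad\sum_{k\le K}\gamma_k\sim\frac{K\gamma_K}{1+\beta},\qquad\frac{\gamma_j}{\gamma_k}=1+O\Big(\frac{k-j}{k}\Big)\quad(k/2\le j\le k).$$

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\mathcal N$ and $\mathcal N^\perp$. Put

$$s_k:=\eta_k\gamma_k,\qquad e_k:=x_k-x^\star,\qquad z_k:=\Pi e_k/s_k,\qquad w_k:=\Pi^\perp e_k.$$

The vectors $\zeta_k:=-v-\Pi\nabla F_{\xi_k}(x^\star)$ are bounded, centered and i.i.d. The *kick* and its *overshoot* are

$$J_k:=a_{I_k}1_{\{I_k\le d,\ y_{I_k}(z_k)>0\}},\qquad Y_k:=\langle J_k,z_k\rangle\ge0.$$

Finally, define $c\in\mathcal N$ by $y_i(c)=-\|a_i\|^2/2$, and let $W(z):=\|z-c\|^2$. Expanding the square gives

$$W(z-\chi a_i)=W(z)-2\chi\,y_i(z)-\chi(1-\chi)\|a_i\|^2.\tag{3.1}$$

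In particular, $W(z_k-J_k)=W(z_k)-2Y_k$. A kick never increases $W$.

### 3.1. Bounds on the rescaled error

We begin with a crude estimate, whose purpose is to localize the iterates.

**Lemma 3.1** (Localization). For every $q\in\mathbb N$, we have $\mathbb E\|e_k\|^{2q}=O((\gamma_k^2/k)^q)$. Consequently, with $\epsilon_0:=(1-2\beta)/4$, the event $\Omega_k:=\{\|e_k\|\le k^{-\epsilon_0}\}$ fails with probability smaller than any power of $1/k$.

*Proof.* Let $g_k:=(x_k-x_{k+1})/\eta_k$ and $t_i:=\langle a_i,x_k\rangle-b_i$. Then $\|g_k\|\le L\|e_k\|+C\gamma_k$. Once $\gamma_kp_i\ge\lambda_i$ for all $i\le d$, strong convexity and (2.1) give

$$\mathbb E_k\langle g_k,e_k\rangle\ge\mu\|e_k\|^2-\sum_{i\le d}\lambda_it_i+\gamma_k\sum_{i\le m}p_i(t_i)_+-\gamma_k\alpha_k\ge\mu\|e_k\|^2-\gamma_k\alpha_k.$$

Write $V:=\|e_k\|^2$ and $\Delta:=\|e_{k+1}\|^2-V$. It follows that

$$\mathbb E_k\Delta\le(-2\mu\eta_k+C\eta_k^2)V+Cs_k^2,\qquad|\Delta|\le C(\eta_kV+s_k\sqrt V+s_k^2).$$

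Expand $(V+\Delta)^q$ and use $s_k^{2j}V^{q-j}\le s_k^2V^{q-1}+s_k^{2q}$ for real $j\in[1,q]$. For large $k$, Young's inequality yields

$$\begin{aligned}\mathbb E_k\|e_{k+1}\|^{2q}&\le(1-2q\mu\eta_k+C\eta_k^2)V^q+C(s_k^2V^{q-1}+s_k^{2q})\\&\le(1-2q/k)V^q+C\gamma_k^{2q}k^{-q-1}.\end{aligned}$$

Each $x_k$ is a bounded random vector, and $\gamma_k$ is nondecreasing. Iterating therefore proves the moment bound. The second claim follows from Markov's inequality. □

The update rule reads

$$z_{k+1}=\frac{s_k}{s_{k+1}}\Big(z_k-\gamma_k^{-1}\Pi\nabla F_{\xi_k}(x_k)-\chi_k\Pi a_{I_k}\Big).$$

Here $s_k/s_{k+1}=1+O(1/k)$ and $\|z_k\|/k\le C\|e_k\|/\gamma_k$. On $\Omega_k$ and for large $k$, (2.1) gives $\chi_k\le C\alpha_k$ whenever $I_k>d$. Hence

$$\begin{gathered}z_{k+1}=z_k+\gamma_k^{-1}(v+\zeta_k)-\chi_k1_{\{I_k\le d\}}a_{I_k}+\rho_k,\\ \|\rho_k\|\le C\big(\|e_k\|/\gamma_k+1/k+\alpha_k+1_{\Omega_k^c}\big).\end{gathered}\tag{3.2}$$

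The next lemma uses an exponential drift argument in the manner of Hajek [17].

**Lemma 3.2** (The scale of the normal error). For every $q\in\mathbb N$, we have $\sup_k\mathbb E\|z_k\|^q<\infty$. There is a compact set $\mathcal K\subset\mathcal N$ with $\mathbb P(z_k\in\mathcal K)\to1$.

*Proof.* On $\Omega_k$ we have $\gamma_k\|\rho_k\|\le\epsilon_k$ for a deterministic sequence $\epsilon_k\to0$. By (2.1), $\chi_ky_{I_k}(z_k)\ge Y_k-\alpha_k/s_k$ if $I_k\le d$. Thus (3.1) and (3.2) imply that, on $\Omega_k$,

$$W(z_{k+1})\le W(z_k)-2Y_k+2X_k/\gamma_k,\qquad X_k:=\langle z_k,v+\zeta_k\rangle+\epsilon_k\|z_k\|+C.$$

Put $R_k:=\sqrt{1+W(z_k)}$. Concavity of the square root gives

$$R_{k+1}-R_k\le-\frac{Y_k}{R_k}+\frac{X_k}{\gamma_kR_k},$$

and both $Y_k/R_k$ and $X_k/R_k$ are bounded by a constant. Fix $\theta\ge1$. There are $\kappa_\theta,C_\theta>0$ such that, for large $k$,

$$e^{\theta(R_{k+1}-R_k)}\le1-\kappa_\theta\frac{Y_k}{R_k}+\frac{\theta X_k}{\gamma_kR_k}+\frac{C_\theta}{\gamma_k^2}.$$

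We have $\mathbb E_kY_k=\sum_{i\le d}p_iy_i(z_k)_+$ and $\langle z_k,v\rangle=\sum_i\lambda_iy_i(z_k)$. Once $\kappa_\theta p_i\gamma_k\ge2\theta\lambda_i$ for all $i\le d$, it follows that

$$\mathbb E_ke^{\theta(R_{k+1}-R_k)}\le1+\frac{\theta}{\gamma_kR_k}\Big(C+\epsilon_k\|z_k\|-\sum_i\lambda_i|y_i(z_k)|\Big)+\frac{C_\theta}{\gamma_k^2}\le1+\frac{\theta\kappa}{\gamma_k}\Big(\frac{R_*}{R_k}-2\Big).$$

The last step holds for large $k$, because $\sum_i\lambda_i|y_i(\cdot)|$ is a norm on $\mathcal N$. The constants $\kappa,R_*>0$ do not depend on $\theta$. Distinguishing $R_k\ge R_*$ from $R_k<R_*$, we obtain

$$\mathbb E_ke^{\theta R_{k+1}}\le\Big(1-\frac{\theta\kappa}{\gamma_k}\Big)e^{\theta R_k}+\frac{\theta\kappa}{\gamma_k}R_*e^{\theta R_*}\qquad\text{on }\Omega_k.$$

Iterate from $k':=\lceil k/2\rceil$ to $k$, discarding paths as soon as some $\Omega_j$ fails. On $\Omega_{k'}$ we have $R_{k'}=o(k/\gamma_k)$ uniformly. The product of the contraction factors is at most $\exp(-\theta\kappa(k-k')/\gamma_k)$. With $\Omega_k':=\bigcap_{j=k'}^k\Omega_j$, this gives

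$$\limsup_k\mathbb E\big(e^{\theta R_k}1_{\Omega_k'}\big)\le R_*e^{\theta R_*}.$$

By Lemma 3.1 and Cauchy–Schwarz, the complement of $\Omega_k'$ contributes $o(1)$ to every moment of $z_k$. This proves the moment bounds. It also gives $\limsup_k\mathbb P(R_k>R_*+1)\le R_*e^{-\theta}$. Letting $\theta\to\infty$ finishes the proof. □

We can now replace (3.2) by a recursion in which every penalty step is a lattice vector.

**Lemma 3.3** (Lattice form of the iteration). We have $\mathbb E\|e_k\|^2=O(1/k)$ and

$$z_{k+1}=z_k-J_k+\gamma_k^{-1}(v+\zeta_k)+r_k,\qquad\mathbb E\|r_k\|+\mathbb E\|r_k\|^2=o(\gamma_k^{-2}).\tag{3.3}$$

*Proof.* The tangential error satisfies

$$w_{k+1}=w_k-\eta_k\Pi^\perp\nabla F_{\xi_k}(x_k)-\eta_k\iota_k,\qquad\iota_k:=\gamma_k\chi_k\Pi^\perp a_{I_k}.\tag{3.4}$$

Only inactive constraints contribute to $\iota_k$, so $\mathbb E\|\iota_k\|^2=O(k^{-2})$. Since $\Pi^\perp\nabla f(x^\star)=0$,

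$$\langle w_k,\nabla f(x_k)\rangle\ge\mu\|e_k\|^2-L\|e_k\|\|\Pi e_k\|\ge\tfrac34\mu\|w_k\|^2-C\|\Pi e_k\|^2.$$

Lemma 3.2 gives $\mathbb E\|\Pi e_k\|^2=O(s_k^2)=o(1/k)$. Consequently

$$\mathbb E\|w_{k+1}\|^2\le(1-2/k)\,\mathbb E\|w_k\|^2+Ck^{-2}$$

for large $k$, and the first claim follows. Inserting it in (3.2) shows that $\|\rho_k\|_{L^2}=o(\gamma_k^{-2})$.

For the hinge, $r_k=\rho_k$. In the smooth case, fix $i\le d$ and condition on $\xi_1,\dots,\xi_{k-2}$ and $I_{k-1}$. On $\Omega_{k-1}$, the residual $t_i=\langle a_i,x_k\rangle-b_i$ then has a density bounded by $C/\eta_{k-1}$. By (2.1),

$$\mathbb E|\phi_k'(t_i)-1_{\{t_i>0\}}|\le C\alpha_k/\eta_{k-1}+\mathbb P(\Omega_{k-1}^c)=o(\gamma_k^{-2}).$$

The vector $r_k-\rho_k$ is bounded, and its norm is at most $C\sum_{i\le d}|\phi_k'(t_i)-1_{\{t_i>0\}}|$. This proves (3.3). □

### 3.2. Convergence in distribution

The noise needs about $\gamma_k^2$ steps to move $z_k$ by a distance of order one. The tangential error needs about $k$ steps to change appreciably. We work between these two time scales and set $\ell_k:=\lceil\gamma_k\sqrt k\rceil$, so that $\gamma_k^2\ll\ell_k\ll k$.

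**Lemma 3.4** (Mixing on the torus). Let $\varphi:\mathcal N\to\mathbb R$ be bounded, Borel, $\Lambda$-periodic and almost everywhere continuous. Then $\mathbb E_{k-\ell_k}\varphi(z_k)$ converges in $L^1$ to the Haar average of $\varphi$.

*Proof.* Consider a nontrivial character $\varphi(z)=\exp(2\pi\mathrm i\langle\omega,z\rangle)$ of $\mathcal N/\Lambda$. Fix $M>0$ and let $\ell:=\lceil M\gamma_k^2\rceil$. In (3.3), the kicks do not change $\varphi$, and $\sum_{j=k-\ell}^{k-1}\mathbb E\|r_j\|\to0$. Independence of the $\zeta_j$ gives

$$\limsup_k\mathbb E|\mathbb E_{k-\ell}\varphi(z_k)|\le\lim_k\prod_{j=k-\ell}^{k-1}|\mathbb E\varphi(\zeta_j/\gamma_j)|=\exp(-2\pi^2M\langle\omega,\Sigma\omega\rangle).$$

By the tower property, the same bound holds with $\ell_k$ in place of $\ell$. Letting $M\to\infty$ proves the claim for characters. Uniform approximation extends it to continuous $\varphi$. A general $\varphi$ lies between continuous periodic functions whose averages are arbitrarily close. □

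Every limit law of $z_k$ is therefore supported on $\mathcal K$ and has a density bounded by $(\det G)^{-1/2}$. In particular,

$$\limsup_k\mathbb P(|y_i(z_k)|\le\epsilon)\le C\epsilon\qquad(i\le d,\ \epsilon>0).\tag{3.5}$$

**Lemma 3.5** (Avalanches are short). We have $\pi_k:=\mathbb P(\max_iy_i(z_k)\ge0)\to0$.

*Proof.* On the event $\max_iy_i(z_k)<-\epsilon$ there is no kick, and the step tends to zero in probability. Together with (3.5), this shows that $\pi_{k+1}\le\pi_k+o(1)$.

Next, (3.1), (3.3) and Lemma 3.2 give $\mathbb EW(z_{k+1})-\mathbb EW(z_k)=-2\mathbb EY_k+o(1)$. Hence, for every fixed $\ell$,

$$\limsup_k\sum_{j=k-\ell}^{k-1}\mathbb EY_j\le C,$$

with $C$ independent of $\ell$. For these indices $j$, (3.5) and the first step imply

$$\mathbb EY_j\ge\epsilon\,(\min_ip_i)\,(\pi_k-C\epsilon)-o(1).$$

Thus $\limsup_k\pi_k\le C\epsilon+C/(\ell\epsilon)$. Let first $\ell\to\infty$ and then $\epsilon\to0$. □

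Let $H:=\Pi^\perp\nabla^2f(x^\star)\Pi^\perp$, regarded as an operator on $\mathcal N^\perp$, and define

$$\Gamma:=\frac2\mu\int_0^1t^{-2}\,t^{2H/\mu}\,\Pi^\perp\Sigma\Pi^\perp\,t^{2H/\mu}\,dt.$$

**Theorem 3.6** (Uniformity modulo the lattice). Under Assumptions 1 and 2,

$$\big(z_k\bmod\Lambda,\ w_k/\sqrt{\eta_k}\big)\Rightarrow\mathrm{Haar}\otimes N(0,\Gamma).$$

The sequence $z_k$ is tight, and all its limit laws are supported on the compact set $\mathcal K\cap\mathcal C$. The probability that $x_k$ is strictly feasible tends to one.

*Proof.* The last two sentences follow from Lemmas 3.1, 3.2 and 3.5.

For the tangential part, rewrite (3.4) as

$$w_{k+1}=(\mathrm{Id}-\eta_kH)w_k-\eta_k\Pi^\perp\nabla F_{\xi_k}(x^\star)+\eta_k(M_k+M_k').$$

Here $M_k$ is the conditionally centered part of $\Pi^\perp(\nabla F_{\xi_k}(x^\star)-\nabla F_{\xi_k}(x_k))$, so $\mathbb E\|M_k\|^2=O(1/k)$. The term $M_k'$ collects $\iota_k$, the Hessian applied to $\Pi e_k$, and the Taylor remainder of $\nabla f$. Lemmas 3.2 and 3.3 give $\mathbb E\|M_k'\|=o(k^{-1/2})$.

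Since $H\succeq\mu\,\mathrm{Id}$, the product $\prod_{l=j+1}^{k-1}(\mathrm{Id}-\eta_lH)$ has norm at most $C(j/k)^2$. It converges to $t^{2H/\mu}$ when $j/k\to t>0$. Now unroll the recursion. The initial value and the terms $M_j,M_j'$ contribute $o(k^{-1/2})$ in $L^1$. The rest is a sum of independent centered vectors of size $O(1/k)$. Its covariance, divided by $\eta_k$, is asymptotically a Riemann sum for $\Gamma$. Lindeberg's theorem yields $w_k/\sqrt{\eta_k}\Rightarrow N(0,\Gamma)$.

The same recursion gives

$$\mathbb E\|w_k-w_{k-\ell_k}\|=O\big(\ell_kk^{-3/2}+\sqrt{\ell_k}/k\big)=o(k^{-1/2}).$$

We may thus replace $w_k$ by $w_{k-\ell_k}$, and Lemma 3.4 gives joint convergence with independent components. □

In particular, under our assumptions the first statement of the conjecture in [1, Section 3.4] holds, even with violation probability zero.

### 3.3. The limiting tile

It remains to decide which representative of its class modulo $\Lambda$ the iterate occupies. We can do so under the following condition, which is in force in this subsection.

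**Assumption 3.** We have $\langle a_i,a_j\rangle\le0$ for all distinct $i,j\le d$.

**Definition 3.7.** A *schedule* for $z\in\mathcal N$ is a nondecreasing map $N:(-\infty,0]\to\Lambda$ such that $z+tv-N(t)\in\mathcal C$ for all $t\le0$.

A schedule thus prescribes kicks that keep a drifting point feasible throughout its past. Let $h\in\mathcal N$ be given by $y(h)=(1,\dots,1)$. Its coordinates in the basis $(a_i)$ are positive, because $G^{-1}$ has nonnegative entries and a positive diagonal.

**Lemma 3.8** (Least schedules). Every $z$ has a pointwise least schedule. Its value $\nu(z)$ at time $0$ has the following properties.

1. The vector $z-\nu(z)$ lies in a fixed bounded subset of $\mathcal C$, and $\nu(z+\omega)=\nu(z)+\omega$ for $\omega\in\Lambda$.
2. If $y(z')\ge y(z)$, then $\nu(z')\ge\nu(z)$.
3. For $t\ge0$, we have $\nu(z+tv)\ge\nu(z)$.

Hence $T:=\{z:\nu(z)=0\}$ is a bounded fundamental domain of $\Lambda$. If $G\lambda\ge0$, then

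$$T=\{z\in\mathcal C:\ z+\omega\notin\mathcal C\text{ for all }\omega\in\Lambda_+\setminus\{0\}\}.\tag{3.6}$$

*Proof.* For a sufficiently large constant $R$, rounding the coordinates of $z+tv+Rh$ upwards gives a schedule. Every schedule satisfies $N(t)\ge z+tv$, because $G^{-1}$ has nonnegative entries. The coordinatewise minimum $N_*$ of all schedules therefore exists, and it is nondecreasing.

Given $t$ and $i$, choose a schedule $N$ whose $i$-th coordinate at time $t$ equals that of $N_*$. Then $N(t)-N_*(t)$ is a nonnegative combination of the $a_j$ with $j\neq i$. By Assumption 3,

$$y_i(z+tv-N_*(t))\le y_i(z+tv-N(t))\le0.$$

Thus $N_*$ is a schedule, and item 1 follows. Item 2 holds because every schedule for $z'$ is a schedule for $z$. If $N$ is a schedule for $z+tv$, then $N(\cdot-t)$ is one for $z$. This proves item 3.

The same minimum argument gives a least $\nu_0(z)\in\Lambda$ with $z-\nu_0(z)\in\mathcal C$. If $y(v)=G\lambda\ge0$, then $t\mapsto\nu_0(z+tv)$ is nondecreasing, so it is the least schedule. This yields (3.6). □

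To show that the iterates enter $T$, we measure how far a point must be shifted along $h$ to reach $U:=\{z:\nu(z)\ge0\}$. Define

$$\Theta(z):=\inf\{\sigma\in\mathbb R:z+\sigma h\in U\},\qquad\Theta_+:=\max(\Theta,0).$$

**Lemma 3.9** (A Lyapunov function). The function $\Theta$ is finite, satisfies $|\Theta(z)-\Theta(z')|\le\|y(z-z')\|_\infty$, and has Lebesgue-null level sets. Moreover,

$$\Theta_+(z+tv)\le\Theta_+(z)\quad\text{for }t\ge0,\qquad\Theta_+(z-a_i)\le\Theta_+(z)\quad\text{if }y_i(z)>0.$$

Finally, $\{\Theta<0\}\subset U\subset\{\Theta\le0\}$, and the boundary of $T$ is null.

*Proof.* Finiteness follows from Lemma 3.8(1). The Lipschitz bound and the two inclusions follow from Lemma 3.8(2). Since $\Theta(z+\sigma h)=\Theta(z)-\sigma$, each level set meets each line of direction $h$ once, and is null by Fubini's theorem. Thus $\partial U$ is null. So is $\partial T$, because $T=U\setminus\bigcup_i(U+a_i)$.

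Monotonicity under the drift follows from Lemma 3.8(3). Now let $y_i(z)>0$ and $\sigma>\Theta_+(z)$, and put $z':=z+\sigma h$. Then $\nu(z')\ge0$ and

$$y_i(\nu(z'))\ge y_i(z')>0.$$

By Assumption 3, the $i$-th coordinate of $\nu(z')$ must be positive, hence at least $1$. Therefore $z'-a_i\in U$, which means $\Theta(z-a_i)\le\sigma$. □

We next pass to the limit on windows of length proportional to $\gamma_k$. By tightness, every subsequence has a further subsequence along which

$$\big(z_{k+\lfloor t\gamma_k\rfloor}\big)_{t\in\mathbb Q,\,t\le0}\Rightarrow(Z(t))_{t\in\mathbb Q,\,t\le0}$$

in the product topology. By Theorem 3.6, each $Z(t)$ is uniform modulo $\Lambda$ and lies in $\mathcal K\cap\mathcal C$ almost surely.

**Lemma 3.10** (Limit paths). Almost surely, for all rational $t'<t\le0$:

1. $Z(t')+(t-t')v-Z(t)\in\Lambda_+$;
2. $\Theta_+(Z(t))\le\Theta_+(Z(t'))$;
3. if $G\lambda\ge0$, then $\Theta_+(Z(t))\le\Theta_+(Z(t')+(t-t')v)$.

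*Proof.* Let $k'<k''$ be the indices corresponding to $t'$ and $t$, and put $E_j:=\sum_{l=k'}^{j-1}(\zeta_l/\gamma_l+r_l)$. Doob's inequality and (3.3) give

$$\max_{k'\le j\le k''}\|E_j\|\to0\ \text{ in probability},\qquad\sum_{l=k'}^{k''-1}\gamma_l^{-1}\to t-t'.\tag{3.7}$$

Item 1 follows by summing (3.3), since $\Lambda_+$ is closed.

Fix $\epsilon>0$ and work on the event $\max_j\|y(E_j)\|_\infty\le\epsilon$. The points $\tilde z_j:=z_j-E_j+\epsilon h$ satisfy

$$\tilde z_{j+1}=\tilde z_j-J_j+v/\gamma_j,\qquad y(\tilde z_j)\ge y(z_j).$$

In particular, $J_j=a_i$ only if $y_i(\tilde z_j)>0$. By Lemma 3.9, $\Theta_+(\tilde z_j)$ is nonincreasing. Hence $\Theta_+(z_{k''})\le\Theta_+(z_{k'})+3\epsilon$, which gives item 2.

If $G\lambda\ge0$, consider instead $\hat z_j:=\tilde z_j+v\sum_{l=j}^{k''-1}\gamma_l^{-1}$. Then $\hat z_{j+1}=\hat z_j-J_j$ and $y(\hat z_j)\ge y(z_j)$. The same argument gives item 3. □

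We now have everything needed to identify the limit.

**Theorem 3.11** (Limit law). Let Assumptions 1 to 3 hold. Suppose that $G\lambda\ge0$, or that $\lambda_1,\dots,\lambda_d$ are rationally independent. Then

$$\Big(\frac{\Pi(x_k-x^\star)}{\eta_k\gamma_k},\ \frac{\Pi^\perp(x_k-x^\star)}{\sqrt{\eta_k}}\Big)\Rightarrow\mathrm{Unif}(T)\otimes N(0,\Gamma).$$

*Proof.* Let $Z$ be any limit path as above. We show that $Z(0)\in T$ almost surely.

By Lemma 3.10(1), the map $N(t):=Z(0)+tv-Z(t)$ is $\Lambda$-valued and nondecreasing on the nonpositive rationals, with $N(0)=0$. Since $\mathcal C$ is closed, its left limits form a schedule for $Z(0)$. Hence $\nu(Z(0))\le0$.

For the reverse inequality, we prove that $\Theta_+(Z(0))=0$.

*Suppose that $G\lambda\ge0$.* Since $\lambda>0$ and $Z(t')\in\mathcal K$, Lemma 3.8(1) gives $Z(t')-t'v\in U$ for all sufficiently negative $t'$. Lemma 3.10(3) now proves the claim.

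*Suppose that the $\lambda_i$ are rationally independent.* By Lemma 3.10(2) and compactness of $\mathcal K$, the limit

$$\sigma:=\lim_{t\to-\infty}\Theta_+(Z(t))$$

exists and satisfies $\Theta_+(Z(0))\le\sigma<\infty$. Fix a path on which $\sigma>0$. We have $Z(t)\equiv Z(0)+tv$ modulo $\Lambda$. By Kronecker's theorem, every point of $\mathcal N/\Lambda$ is a limit of $Z(t_j)\bmod\Lambda$ along some rational $t_j\to-\infty$. A subsequence of $Z(t_j)$ converges in $\mathcal K$, and by continuity its limit lies in $\{\Theta=\sigma\}$. The lattice translates of this level set therefore cover $\mathcal N$. This is impossible, because the level set is null. Thus $\sigma=0$.

In both cases $\Theta(Z(0))\le0$. The law of $Z(0)$ has a density, so $\Theta(Z(0))<0$ almost surely. Hence $\nu(Z(0))\ge0$, and $Z(0)\in T$.

Since $\partial T$ is null and the subsequence was arbitrary, $\mathbb P(z_k\in\operatorname{int}T)\to1$. Let $\tau$ be the $\Lambda$-periodic map that equals the identity on $\operatorname{int}T$ and vanishes outside $\operatorname{int}T+\Lambda$. It is bounded, Borel and almost everywhere continuous, and

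$$\mathbb P(z_k=\tau(z_k))\to1.\tag{3.8}$$

The map $\tau$ sends the Haar measure to $\mathrm{Unif}(T)$. Theorem 3.6 and the continuous mapping theorem complete the proof. □

### 3.4. Convergence rates in expectation

We now drop Assumption 3 and turn to the output of the algorithm. Define

$$\bar s_K:=\frac{\sum_{k\le K}\gamma_k}{\sum_{k\le K}\eta_k^{-1}}\sim\frac{4\gamma_K}{(1+\beta)\mu K},\qquad B:=\frac12\sum_{i\le d}\lambda_i\|a_i\|^2,\qquad\Delta_K:=\frac{f(\bar x_K)-f(x^\star)}{\bar s_K}.$$

**Theorem 3.12** (Exact rate and feasibility). Let Assumptions 1 and 2 hold.

1. The probability that $\bar x_K$ is strictly feasible tends to one.
2. We have $0<\liminf_K\mathbb E|\Delta_K|\le\limsup_K\mathbb E|\Delta_K|\le B$.
3. If $G$ has nonnegative entries, then $\Delta_K\to B$ in $L^1$.
4. Under the hypotheses of Theorem 3.11, $\Delta_K\to-\langle v,z_T\rangle$ in $L^1$, where $z_T$ is the centroid of $T$.

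*Proof.* Write $\mathrm{Av}(X_k):=\sum_{k\le K}\gamma_kX_k/\sum_{k\le K}\gamma_k$ and $\bar z_K:=\mathrm{Av}(z_k)$. The weights are $O(1/K)$. Summation by parts shows that

$$\mathrm{Av}\big(\gamma_k(X_{k+1}-X_k)\big)=O(\gamma_K/K)\ \text{ in }L^1\qquad\text{if }\sup_k\mathbb E|X_k|<\infty.\tag{3.9}$$

We have $\Pi(\bar x_K-x^\star)=\bar s_K\bar z_K$. Lemma 3.3 and Jensen's inequality give $\mathbb E\|\bar x_K-x^\star\|^2=O(1/K)=o(\bar s_K)$. Smoothness of $f$ therefore yields

$$\Delta_K=-\langle v,\bar z_K\rangle+o_{L^1}(1)=-\sum_i\lambda_iy_i(\bar z_K)+o_{L^1}(1).\tag{3.10}$$

*Item 1.* Fix $i\le d$ and $\epsilon>0$, and let $A_K:=\mathrm{Av}(1_{\{y_i(z_k)\ge-\epsilon\}})$. By (3.5) and Lemma 3.5, $\mathbb EA_K\le C\epsilon+o(1)$. By Lemmas 3.2 and 3.5, $\mathbb E\,y_i(z_k)_+\to0$. Thus

$$-y_i(\bar z_K)\ge\epsilon(1-A_K)-o_{L^1}(1).\tag{3.11}$$

Markov's inequality gives $\liminf_K\mathbb P(y_i(\bar z_K)<0)\ge1-2C\epsilon$. Now let $\epsilon\to0$. The inactive constraints hold strictly with probability tending to one, because $\bar x_K\to x^\star$ in probability.

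*Item 2.* Taking expectations in (3.11) for small $\epsilon$ proves the lower bound. Together with (3.10), this inequality also shows that $\mathbb E|\Delta_K|=\mathbb E\Delta_K+o(1)$.

For the upper bound, put $\delta_k:=\gamma_k^{-1}(v+\zeta_k)+r_k$. By (3.1) and (3.3),

$$W(z_{k+1})-W(z_k)=-2Y_k+2\langle z_k-c-J_k,\delta_k\rangle+\|\delta_k\|^2.$$

The sequence $\gamma_k\delta_k$ is bounded in $L^2$, while $\gamma_kr_k$ and $J_k$ tend to zero in $L^2$. Multiplying by $\gamma_k/2$ and using $\langle c,v\rangle=-B$, we get

$$\langle z_k,v\rangle+B=\gamma_kY_k+\frac{\gamma_k}2\big(W(z_{k+1})-W(z_k)\big)-\langle z_k-c,\zeta_k\rangle+o_{L^1}(1).$$

Apply $\mathrm{Av}$. The second term on the right vanishes in the limit by (3.9). So does the third, as an average of martingale differences that are bounded in $L^2$. Hence

$$\Delta_K=B-\mathrm{Av}(\gamma_kY_k)+o_{L^1}(1).\tag{3.12}$$

Since $Y_k\ge0$, item 2 follows.

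*Item 3.* Fix $i\le d$, and put $V_k:=y_i(z_k)_+$ and $A:=\|a_i\|^2$. If $G$ has nonnegative entries, no kick raises $y_i$. Thus

$$V_{k+1}\le V_k-\min(V_k,A)1_{\{I_k=i\}}+C\|\delta_k\|.$$

The function $\psi(V):=V+V^2/A$ is convex and increasing on $[0,\infty)$, and satisfies $\psi(V-\min(V,A))\le\psi(V)-V$. Therefore

$$\psi(V_{k+1})\le\psi(V_k)-V_k1_{\{I_k=i\}}+C\|\delta_k\|\,\psi'(V_{k+1})1_{\{V_{k+1}>0\}}.$$

The last term has expectation $o(1/\gamma_k)$, by Cauchy–Schwarz and Lemmas 3.2 and 3.5. Multiplying by $\gamma_k$ and using (3.9) gives $\mathrm{Av}(\gamma_k\mathbb EV_k)\to0$. Summing over $i$ shows that $\mathrm{Av}(\gamma_kY_k)\to0$ in $L^1$. Now apply (3.12).

*Item 4.* By (3.8) and Lemma 3.2, $\bar z_K-\mathrm{Av}(\tau(z_k))\to0$ in $L^1$. Lemma 3.4 gives

$$\sup_{j\le k-\ell_k}\big|\mathbb E\langle\tau(z_j)-z_T,\ \tau(z_k)-z_T\rangle\big|\to0.$$

Only $o(K^2)$ pairs $j\le k\le K$ have $j>k-\ell_k$. Hence $\mathrm{Av}(\tau(z_k))\to z_T$ in $L^2$, and (3.10) concludes the proof. □

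## 4 Examples

Assumptions 1 and 2 hold in all three examples.

**Example 4.1** (Network flows). Let $x$ be a flow on a finite connected graph, and let $\langle a_i,x\rangle$ be the net inflow at vertex $i$. Suppose the active constraints belong to a proper subset $\{1,\dots,d\}$ of the vertices. Then $G$ is the reduced Laplacian of the graph in which all other vertices are merged into a sink, so Assumption 3 holds.

Suppose that $G\lambda\ge0$. By (3.6), the set $-y(T)$ consists of the vectors $\sigma\ge0$ with

$$\sigma-Gu\not\ge0\qquad\text{for all }u\in\mathbb N_0^d\setminus\{0\}.$$

Since $G$ has integer entries, this condition depends only on $\lfloor\sigma\rfloor$. Its integer solutions are the superstable configurations of the sandpile, which are dual to the recurrent ones [11]. Their number is the volume $\det G$ of $y(T)$, that is, the number of spanning trees of the merged graph. Theorem 3.11 gives

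$$\Big(\frac{b_i-\langle a_i,x_k\rangle}{\eta_k\gamma_k}\Big)_{i\le d}\Rightarrow S+\Upsilon,$$

where $S$ is a uniformly random superstable configuration and $\Upsilon$ is independent and uniform on $[0,1]^d$.

**Example 4.2** (Monotonicity constraints). Let the active constraints be $x^{(1)}\le\dots\le x^{(d+1)}$, written with $\langle a_i,x\rangle=x^{(i)}-x^{(i+1)}$, and suppose again that $G\lambda\ge0$. The matrix $G$ is tridiagonal with entries $-1,2,-1$, and $\det G=d+1$.

The description of $-y(T)$ in Example 4.1 applies. Taking $u=1_{\{i\}}$ excludes $\sigma_i\ge2$. Taking $u=1_{\{i,\dots,j\}}$ excludes $\sigma_i,\sigma_j\ge1$ for $i<j$. Exactly $d+1$ integer vectors remain, so $S$ is uniform on the set consisting of $0$ and the $d$ unit vectors. Consequently

$$\Delta_K\to\Big(\frac12+\frac1{d+1}\Big)\sum_i\lambda_i\qquad\text{in }L^1.$$

For $d\ge2$, this is smaller than $B=\sum_i\lambda_i$. By (3.12), the difference is the overshoot produced by avalanches.

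**Example 4.3** (One positive inner product). Let $n=d=3$ and

$$a_1=(1,0,0),\qquad a_2=(-\tfrac12,1,0),\qquad a_3=(-\tfrac12,0,1),\qquad v=(1,\lambda_2,\lambda_3),$$

with $0<\lambda_2,\lambda_3<\frac1{10}$. Here $\det G=1$, and $\langle a_2,a_3\rangle=\frac14$ is the only positive inner product between distinct normals. We use Cartesian coordinates, and the estimate (3.7), which does not depend on Assumption 3.

The coordinate $z^{(1)}$ has positive drift. It is lowered only by a kick $a_1$, which requires $z^{(1)}>0$. Looking at the last such kick in a window of length $M\gamma_k$, with $M$ large, shows that $z^{(1)}\ge-1-o_{\mathbb P}(1)$ throughout the second half of the window. For $j=2,3$, the coordinate $z^{(j)}$ also has positive drift and is lowered only when $z^{(j)}>z^{(1)}/2$. The same argument then shows that every limit law is supported in the box $[-1,0]\times[-\frac32,0]^2$.

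Take $0<\epsilon<\min(\lambda_2,\lambda_3)/8$ and set

$$O:=(-\tfrac14-\epsilon,-\tfrac14+\epsilon)\times(-\tfrac12-\epsilon,-\tfrac12)^2.$$

No nonzero lattice translate of $O$ meets the box. Theorem 3.6 therefore gives $\mathbb P(z_k\in O)\to\mathrm{vol}(O)$.

Follow a point of $O$ for $\lfloor\gamma_k/2\rfloor$ steps. With probability tending to one, it first violates constraint 1, at which time $z^{(2)},z^{(3)}\in(-\frac12,-\frac25)$. The kick $a_1$ then violates constraints 2 and 3. Whichever of these is sampled first moves $z^{(1)}$ to about $-\frac12$ and thereby repairs both. No further kick occurs in the window.

The point thus ends in $O_j:=O+v/2-a_1-a_j$ with limiting probability $p_j/(p_2+p_3)$, for $j=2,3$. The sets $O_2$ and $O_3$ differ by a lattice vector, so their combined limiting mass is at most $\mathrm{vol}(O)$. Hence

$$\mathbb P(z_k\in O_j)\to\frac{p_j}{p_2+p_3}\,\mathrm{vol}(O),\qquad j=2,3.$$

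No limit law is uniform on a fundamental domain, and the limit laws depend on the sampling probabilities. Since $\lambda$ may be rationally independent here, Assumption 3 cannot be removed from Theorem 3.11.

## 5 Summary and Outlook

At a nondegenerate solution with finitely many constraints, the growing penalty of Algorithm 1 keeps the iterates inside the feasible set with probability tending to one. Their depth has order $\eta_k\gamma_k$, and this depth produces the leading term of the optimality gap. The normal error is always asymptotically uniform modulo the lattice of active normals. Under Assumption 3 and either condition on the multipliers, its full limit law is uniform on a tile.

Several questions remain open. Outside the hypotheses of Theorem 3.11, we have proved that $z_k$ converges in law only modulo $\Lambda$. The case of nonnegative Gram matrices is closely related to the tile problem for error diffusion [14, 15]. We have not treated a regularizer, a noise-free objective, or smoothing of width comparable to $\eta_k$. Finally, the limit theorems carry no rate. They describe the regime $\gamma_kp_i\gg\lambda_i$, which logarithmic weights may reach only very late.
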